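# Factorization theorem for pseudo-monotone operators that are weakly continuous along a non-compact direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a pseudo-monotone, sequentially weakly continuous operator on a Hilbert space is a positive function times a monotone operator on the set of all points where it is not completely continuous. No Lipschitz condition, uniform continuity or growth condition is assumed. This follows from a theorem in Banach spaces, for pseudo-monotone operators that are bounded on bounded sets, which requires weak continuity only along the positive multiples of one sequence of feasible displacements. If the operator is coercive and these displacements stay away from zero, the factorization holds on the whole feasible set. This covers quasilinear obstacle problems that are not weakly continuous. For uniformly continuous operators on a whole Hilbert space, we also show that Osgood's condition on the modulus is exactly what prevents the monotone and the completely continuous behaviour from mixing away from the zeros.

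**Keywords** Variational inequality · Pseudo-monotone operator · Monotone operator · Sequential weak continuity · Non-Lipschitz operator

**Mathematics Subject Classification (2020)** 47H05 · 47J20 · 49J40

## 1 Introduction

Let $C$ be a nonempty convex subset of a real Banach space $X$ and let $A:C\to X^*$. The variational inequality problem asks for $x^*\in C$ with
$$\langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{1}$$
Its solution set is written $Sol(C,A)$. Pseudo-monotonicity is always meant in the sense of Karamardian.

Much work on projection methods aims to carry convergence theorems for (1) from monotone to pseudo-monotone operators in a Hilbert space $H$. Ceng, Teboulle and Yao [1] did so for completely continuous operators, a class that excludes the identity in infinite dimensions. Vuong [2] and Boţ, Csetnek and Vuong [3] required only sequential weak continuity. Vuong and Shehu [4] and Xie, Wu and Liu [5] used line searches to replace Lipschitz continuity by uniform continuity.

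The examples offered for these theorems have a common form:
$$Ax=h(x)Fx,\qquad h\ge0,\quad F\text{ monotone}. \tag{2}$$
This is the case for [3, Example 2.1] and for both non-monotone test problems in [5]. When $h>0$, problem (1) for $A$ is the same problem as (1) for $F$. So one may ask which problems beyond monotone ones are reached by the passage to weakly continuous, non-Lipschitz operators.

The published results closest to this question assume a special algebraic structure. An affine pseudo-monotone map on $\mathbb R^n$ is monotone [6]. Monotonicity also follows when sufficiently many translates of a map are quasi-monotone [7]. Bianchi, Hadjisavvas and Schaible [8] obtained (2) on $\mathbb R^n$ when both $A$ and $-A$ are pseudo-monotone. Debreu and Koopmans [9] proved that all but at most one of the terms of a quasiconvex separable sum of nonconstant functions are convex. Crouzeix and Hassouni [10] treated separable products of operators, and Monteiro [11] treated separable utilities on atomless spaces.

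We show that in infinite dimensions the form (2) is forced without any such structure.

- If $A:H\to H$ is pseudo-monotone and sequentially weakly continuous, then (2) holds, with $h>0$, on the set of all points where $A$ is not completely continuous. Either (2) holds with $h>0$ on all of $H$, or $A$ is completely continuous at every point of an open half-space (Corollary 1).
- Behind this is Theorem 1, for pseudo-monotone operators in Banach spaces that are bounded on bounded sets. It needs weak continuity only along feasible sequences of the form $x+tv_n+o(1)$, $t\ge0$, for one bounded sequence $\{v_n\}$. If $\inf\|v_n\|>0$ and $A$ is coercive, then (2) holds with $h>0$ on all of $C$ (Corollary 2).
- Suppose that $A:H\to H$ is pseudo-monotone and sequentially weakly continuous, with a concave modulus of continuity $\omega$. If $\int_0^1dr/\omega(r)=\infty$, then $A$ is monotone, or it is completely continuous wherever it does not vanish. This fails on $\ell^2$ for every other such modulus (Theorem 2).

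These results concern unbounded domains. They apply to a bounded feasible set only when the operator satisfies the hypotheses on a larger set, as is assumed in [3].

The idea that an independent extra variable constrains the other variables comes from [9, 10]. Here a weakly null sequence supplies that variable, but the resulting operator need not be separable. The factor $h$ is a supremum over chains, in the manner of Rockafellar [12] and Afriat [13]; for rescaling to monotonicity in demand theory, see John [14]. The main step is a Harnack-type bound showing that this supremum is finite.

## 2 Preliminaries

We identify a Hilbert space with its dual. An operator $A:C\to X^*$ is called

(a) *monotone* if $\langle Ay-Ax,y-x\rangle\ge0$ for all $x,y\in C$;

(b) *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$, and *strongly pseudo-monotone* if it implies $\langle Ay,y-x\rangle\ge\gamma\|y-x\|^2$ for a fixed $\gamma>0$;

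(c) *coercive* if, for some $p\in X$, $\langle Ax,x-p\rangle\to+\infty$ as $\|x\|\to\infty$ in $C$.

In a Hilbert space, $A$ is called

(d) *sequentially weakly continuous* if $x_n\rightharpoonup x$ in $C$ implies $Ax_n\rightharpoonup Ax$;

(e) *completely continuous at $x$* if $x_n\rightharpoonup x$ in $C$ implies $\|Ax_n-Ax\|\to0$.

From now on $A$ is pseudo-monotone. Put
$$\alpha(x,y)=\langle Ax,y-x\rangle,\qquad \beta(x,y)=\langle Ay,y-x\rangle=-\alpha(y,x).$$
We write $x\to y$ if $\alpha(x,y)>0$. In that case $\beta(x,y)>0$, by (b) with $x$ and $y$ interchanged.

A *chain* is a finite sequence $x_0\to x_1\to\dots\to x_k$ with $k\ge1$. For a chain, set
$$\alpha_i=\alpha(x_i,x_{i+1}),\qquad\beta_i=\beta(x_i,x_{i+1}),\qquad \Pi_i=\prod_{j<i}\frac{\alpha_j}{\beta_j}.$$
Its *gain* is $\Pi=\Pi_k$, and its *length* is
$$\Lambda=\sum_{i<k}\Pi_i\alpha_i=\sum_{i<k}\Pi_{i+1}\beta_i.$$
Let $P(x,y)\in[0,\infty]$ be the supremum of the gains of the chains from $x$ to $y$, with $P(x,y)=0$ if there is none. With the convention $0\cdot\infty=0$,
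$$P(x,z)\ge P(x,y)P(y,z). \tag{3}$$

A *weight* for $A$ is a function $h:C\to[0,\infty)$ such that
$$h(x)\beta(x,y)\ge h(y)\alpha(x,y),\quad\forall x,y\in C. \tag{4}$$

**Lemma 1** *A function $h\ge0$ is a weight as soon as (4) holds whenever $x\to y$. Every weight satisfies $h(x)\ge P(x,y)h(y)$, and $A/h$ is monotone on $\{h>0\}$. Conversely, if $h>0$ and $A/h$ is monotone, then $h$ is a weight.*

*Proof* Inequality (4) is unchanged when $x$ and $y$ are interchanged. If neither $x\to y$ nor $y\to x$, then $\alpha(x,y)\le0\le\beta(x,y)$, so (4) holds. Multiplying (4) along a chain gives the bound involving $P$. Division by $h(x)h(y)$ turns (4) into the monotonicity of $A/h$. □

## 3 Main results

### 3.1 Factorization

We work under the following conditions.

(A1) The set $C\subset X$ is nonempty and convex. The operator $A:C\to X^*$ is pseudo-monotone and bounded on bounded sets.

(A2) $\mathcal W$ is a convex cone of bounded sequences in $X$ that contains the zero sequence. For every $x\in C$ and $u=\{u_n\}\in\mathcal W$ there is a sequence $\xi=\{\xi_n\}\subset C$ with
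$$\|\xi_n-x-u_n\|\to0,\qquad A\xi_n\overset{*}{\rightharpoonup}Ax.$$

Any such $\xi$ is called a *lift of $x$ by $u$*. A point $x$ is *active* if $\liminf_n\langle A\xi_n,v_n\rangle>0$ for some lift $\xi$ of $x$ and some $v\in\mathcal W$.

**Remark 1**

1. The cone $\mathcal W$ may be a single ray $\{tv:t\ge0\}$.
2. No continuity is assumed apart from (A2), not even along segments.
3. If $C$ is bounded, every member of $\mathcal W$ tends to zero in norm, and no point is active.

Fix a free ultrafilter on $\mathbb N$. We write $\operatorname{Lim}$ for limits along it, and "for most $n$" means "for all $n$ in some member of it". Set
$$|u|=\sup_n\|u_n\|,\qquad M(r)=1+\sup\bigl(\{0\}\cup\{\|Ax\|:x\in C,\ \|x\|\le r+1\}\bigr).$$
For a lift $\xi$ of $x$ by $u$ and a bounded sequence $v$, put
$$b(\xi,v)=\operatorname{Lim}\langle A\xi_n,v_n\rangle,\qquad\text{so that}\quad |b(\xi,v)|\le M(\|x\|+|u|)\,|v|. \tag{5}$$
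We extend $\alpha$, $\beta$ and $P$ to pairs of lifts by taking $\operatorname{Lim}$. A point is identified with its constant lift. Inequality (3) remains valid for lifts. If $\xi$ lifts $x$ by $u$ and $\eta$ lifts $y$ by $u'$, then (A2) gives
$$\alpha(\xi,\eta)=\alpha(x,y)+b(\xi,u'-u),\qquad \beta(\xi,\eta)=\beta(x,y)+b(\eta,u'-u). \tag{6}$$

**Lemma 2** *Assume (A1) and (A2). Let $\xi,\eta$ be as in (6), with $\|x\|+|u|\le r$ and $\|y\|+|u'|\le r$.*

(1) *If $\alpha(\xi,\eta)>0$, then $\beta(\xi,\eta)\ge0$ and $P(\xi,\eta)\ge\alpha(\xi,\eta)/(2rM(r))$.*

(2) *If $u=u'$, then $P(\xi,\eta)\ge P(x,y)$.*

*Proof* (1) For most $n$ we have $\xi_n\to\eta_n$, and so $\beta(\xi_n,\eta_n)>0$. Moreover $\beta(\xi,\eta)\le2rM(r)$.

(2) Take a chain from $x$ to $y$ and lift its intermediate points by $u$. By (6), the $n$-th terms form a chain for most $n$, and the limit of their gains is the original gain. □

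For $R\in\mathbb N$, let $N_R$ be the set of $y\in C$ for which there are $w,v\in\mathcal W$ and a lift $\eta$ of $y$ by $w$ with
$$\|y\|+|w|+|v|\le R,\qquad b(\eta,v)\ge1. \tag{7}$$
These sets increase with $R$. Their union $N$ contains every active point, since $v$ can be rescaled. We also put $B_R=\{x\in C:\|x\|\le R\}$.

The next two lemmas lift a chain, first backwards and then forwards.

**Lemma 3** *Assume (A1) and (A2).*

(1) *If $P(x,y)>0$ and $y\in N$, then $x\in N$.*

(2) *$P(y,y)\le1$ for every $y\in N$.*

(3) *A chain from $B_R$ to $N_R$ with gain $\Pi>2RM(3R)$ has length $\Lambda>\Pi$.*

*Proof* Take a chain $x=x_0\to\dots\to x_k=y$ with $y\in N_R$, and let $\eta,w,v$ be as in (7). Put $\theta=2^{-1/k}$. We construct lifts $\xi^i$ of $x_i$ by $w+t_iv$, starting from $t_k=0$ and $\xi^k=\eta$. Write $b_i=b(\xi^i,v)$.

Given $b_{i+1}>0$, set
$$s_i=\frac{\beta_i}{\theta b_{i+1}},\qquad t_i=t_{i+1}+s_i,$$
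and choose any lift $\xi^i$ of $x_i$ by $w+t_iv$. By (6), $\alpha(\xi^{i+1},\xi^i)=-\beta_i+s_ib_{i+1}>0$. Lemma 2 (1) gives $-\alpha_i+s_ib_i\ge0$, that is,
$$b_i\ge\theta\frac{\alpha_i}{\beta_i}b_{i+1}>0.$$
Hence $b_i\ge\theta^{k-i}\Pi/\Pi_i$ and $s_i\le2\Pi_{i+1}\beta_i/\Pi$. We have obtained a lift $\xi^0$ of $x$ by $w+t_0v$ with
$$b(\xi^0,v)\ge\frac\Pi2,\qquad 0\le t_0\le\frac{2\Lambda}{\Pi}. \tag{8}$$
This proves (1). If $x\in B_R$ and $\Lambda\le\Pi$, then $t_0\le2$, and (5) gives $\Pi/2\le RM(3R)$. This proves (3).

Finally, suppose that $x=y$ and $\Pi>1$. Running through the chain $m$ times gives gain $\Pi^m$ and length $\Lambda(\Pi^m-1)/(\Pi-1)$. For this repeated chain, (8) gives $t_0\le2\Lambda/(\Pi-1)$ and $b(\xi^0,v)\ge\Pi^m/2$. For large $m$ this contradicts (5), which proves (2). □

**Lemma 4** *Assume (A1) and (A2), and let $S>0$. Suppose that some chain from $x$ to $y$ has length $\Lambda>4SM(\|x\|+S)$. Then there is $\kappa>0$ such that $P(\xi,\eta)\ge\kappa$ whenever $\xi$ lifts $x$ by $u$, $\eta$ lifts $y$ by $u'$, and $|u|,|u'|\le S$.*

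*Proof* Let the chain be $x_0\to\dots\to x_k$. Put $\theta=2^{-1/k}$ and $d=u-u'$. We construct lifts $\xi^i$ of $x_i$ by $t_iu+(1-t_i)u'$, starting from $t_0=1$ and $\xi^0=\xi$. With $b_i=b(\xi^i,d)$, define
$$t_{i+1}=\begin{cases}0,&\text{if }t_ib_i\le\theta\alpha_i,\\ t_i-\theta\alpha_i/b_i,&\text{otherwise.}\end{cases}$$
In both cases $0\le t_{i+1}\le t_i$, and for any choice of the lift $\xi^{i+1}$,
$$\alpha(\xi^i,\xi^{i+1})=\alpha_i-(t_i-t_{i+1})b_i\ge(1-\theta)\alpha_i>0. \tag{9}$$

Suppose that $t_k>0$. Then the second case occurred at every step, so $b_i>0$ for $i<k$. Lemma 2 (1) gives $\beta_i-\theta\alpha_ib_{i+1}/b_i\ge0$, and therefore $b_i\le b_0/(\theta^i\Pi_i)$. Using (5), we reach the contradiction
$$1>\sum_{i<k}\frac{\theta\alpha_i}{b_i}\ge\frac{\Lambda}{2b_0}\ge\frac{\Lambda}{4SM(\|x\|+S)}>1.$$

Thus $t_k=0$, and we may choose $\xi^k=\eta$. Put $r=S+\max_i\|x_i\|$. By (3), (9) and Lemma 2 (1), the conclusion holds with
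$$\kappa=\prod_{i<k}\frac{(1-\theta)\alpha_i}{2rM(r)}.\qquad\square$$

**Theorem 1** *Assume (A1) and (A2). Then $A$ has a weight $h$ that is bounded on bounded sets and positive at every active point. In particular, $A/h$ is monotone on the set of active points.*

*Proof* The proof consists of three claims.

**Claim 1.** *If $y\to z$ and $z\in N$, then $P(\cdot,y)$ is bounded on bounded sets.*

Let $\zeta$ be a lift of $z$ by $w$ with $b(\zeta,v)\ge1$, where $w,v\in\mathcal W$. If $t>\beta(y,z)$ and $\eta$ lifts $y$ by $w+tv$, then $\alpha(\zeta,\eta)>0$. Lemma 2 (1) then gives
$$t\,b(\eta,v)\ge\alpha(y,z)>0. \tag{10}$$

By Lemma 3 (1), $y\in N_R$ for all large $R$. Fix such an $R$ and a number $t_0>\beta(y,z)$. For $j=0,1$ in turn, choose a lift $\eta^j$ of $y$ by $w+t_jv$, and use (10) to choose $t_{j+1}>t_j$ with
$$(t_{j+1}-t_j)\,b(\eta^j,v)\ge1+2RM(R).$$
If $\xi$ lifts any point of $B_R$ by $w+t_{j+1}v$, then $\alpha(\eta^j,\xi)\ge1$ by (6). Hence there is $\delta>0$, independent of the point and of the lift, such that
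$$P(\eta^j,\xi)\ge\delta,\qquad j=0,1. \tag{11}$$

Suppose that $P(\cdot,y)$ is unbounded on $B_R$. By Lemma 3 (3), there are chains from $B_R$ to $y$ of arbitrarily large length. Apply Lemma 4 with $S=|w|+t_2|v|$. We obtain $\kappa>0$ and a lift $\bar\xi$, by $w+t_2v$, of some point of $B_R$, such that
$$P(\bar\xi,\eta^0)\ge\kappa,\qquad P(\bar\xi,y)\ge\kappa.$$
The second inequality and Lemma 3 (1) show that $\bar\xi_n\in N$ for most $n$. Therefore $P(\bar\xi,\bar\xi)\le1$ by Lemma 3 (2).

Now take any $x\in B_R$ and a lift $\xi$ of $x$ by $w+t_1v$. By (3), (11) and Lemma 2 (2),
$$1\ge P(\bar\xi,\eta^0)\,P(\eta^0,\xi)\,P(\xi,\eta^1)\,P(\eta^1,\bar\xi)\ge\kappa\delta^2P(x,y).$$
So $P(\cdot,y)$ is bounded on $B_R$, a contradiction.

**Claim 2.** *For every $R$,*
$$K_R:=\sup\{P(x,y):x\in B_R,\ y\in N_R\}<\infty,$$
*where an empty supremum is zero.*

Suppose that $K_R=\infty$. Put $T=1+2RM(R)$ and $S=TR$. By Lemma 3 (3), some chain from a point $\bar x\in B_R$ to a point $z\in N_R$ has length greater than $8SM(R+S)$.

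Let $z'\to z$ be its last step, and put $\bar y=(z'+z)/2$. Then $z'\to\bar y$. Also $\bar y\to z$, because $\alpha(\bar y,z)=\beta(z',\bar y)>0$. Replacing $z$ by $\bar y$ preserves at least half of the length. Lemma 4 therefore gives $\kappa>0$ such that $P(\bar\xi,\bar y)\ge\kappa$ for every lift $\bar\xi$ of $\bar x$ by a sequence $u$ with $|u|\le S$.

Let $x\in B_R$ and $y\in N_R$ be arbitrary, with $\eta,w,v$ as in (7). Choose a lift $\xi$ of $x$ by $w$ and a lift $\bar\xi$ of $\bar x$ by $w+Tv$. Then $\alpha(\eta,\bar\xi)\ge1$, so $P(\eta,\bar\xi)\ge\delta$ for some $\delta>0$ that depends only on $R$. Consequently,
$$\kappa\delta P(x,y)\le P(\xi,\eta)P(\eta,\bar\xi)P(\bar\xi,\bar y)\le P(\xi,\bar y)\le\sup_{x'\in B_{2R+1}}P(x',\bar y).$$
The right side is finite by Claim 1 and does not depend on $x$ or $y$. This contradicts $K_R=\infty$.

**Claim 3.** *There is a weight $h$, bounded on bounded sets, with $\{h>0\}=N$.*

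Define
$$Q_R(x)=\max\Bigl\{\mathbf 1_{N_R}(x),\ \sup_{y\in N_R}P(x,y)\Bigr\},\qquad h(x)=\sup_{R\in\mathbb N}\frac{Q_R(x)}{1+K_R}.$$
Let $x\in B_r$ with $r\in\mathbb N$. The terms with $R\ge r$ are at most $1$, and the others are at most $1+K_r$. So $h$ is finite and bounded on bounded sets. It is positive on $N$, and it vanishes elsewhere by Lemma 3 (1).

If $x\to x'$, then (3) gives
$$Q_R(x)\ge\frac{\alpha(x,x')}{\beta(x,x')}\,Q_R(x').$$
The same inequality holds for $h$, so $h$ is a weight by Lemma 1. □

For the first consequence, consider closed convex sets $C\subset H$ such that
$$\operatorname{dist}(x+u_n,C)\to0\quad\text{whenever }x\in C\text{ and }u_n\rightharpoonup0. \tag{12}$$
The whole space, half-spaces and polyhedra satisfy (12), since they are invariant under translation by a closed subspace of finite codimension.

**Corollary 1** *Let $C\subset H$ be nonempty, closed and convex, and satisfy (12). Let $A:C\to H$ be pseudo-monotone and sequentially weakly continuous. Then $A$ has a weight $h$ that vanishes exactly at the points where $A$ is completely continuous. On the set of all other points, $A/h$ is monotone.*

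*If $C=H$, then $A=hF$ on $H$ for some $h>0$ and some monotone $F$, or else $A$ is completely continuous at every point of an open half-space.*

*Proof* Bounded sequences in $C$ have weakly convergent subsequences, so $A$ is bounded on bounded sets. Let $\mathcal W$ consist of all weakly null sequences. By (12), the metric projections of $x+u_n$ onto $C$ form a lift, so (A2) holds.

If $A$ is completely continuous at $x$, then $b(\xi,v)=0$ for every lift $\xi$ of $x$ and every $v\in\mathcal W$. Hence $x\notin N$. Otherwise there are $\xi_n\rightharpoonup x$ in $C$ such that $v_n=A\xi_n-Ax$ satisfies $\inf\|v_n\|>0$. Then $v\in\mathcal W$ and $\langle A\xi_n,v_n\rangle=\|v_n\|^2+o(1)$, so $x\in N$. Claim 3 now gives the first assertion.

Let $C=H$. If $h(x)=0$ and $Ax\ne0$ for some $x$, then (4) shows that $h$ vanishes on the half-space $\{y:\alpha(x,y)>0\}$. Otherwise $h$ vanishes only at zeros of $A$. A zero belongs to no chain, so by Lemma 1 we may redefine $h$ to be $1$ there. □

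**Corollary 2** *Let $A$ be coercive, and assume one of the following.*

(1) *Conditions (A1) and (A2) hold, and $\inf_n\|v_n\|>0$ for some $v\in\mathcal W$.*

(2) *The set $C\subset H$ is closed and convex, and contains points $c_n$ with $\|c_n\|\to\infty$ and $c_n/\|c_n\|\rightharpoonup0$. The operator $A$ is pseudo-monotone and sequentially weakly continuous on $C$.*

*Then $A=hF$ on all of $C$, with $h>0$ and $F$ monotone. In particular, $Sol(C,A)=Sol(C,F)$.*

*Proof* (1) If $\xi$ lifts $x$ by $tv$, then
$$\langle A\xi_n,\xi_n-p\rangle=\langle Ax,x-p\rangle+t\langle A\xi_n,v_n\rangle+o(1).$$
For large $t$, coercivity makes the lower limit of the left side exceed $\langle Ax,x-p\rangle$. So every point is active, and Theorem 1 applies.

(2) As in Corollary 1, $A$ is bounded on bounded sets. Let $\mathcal W$ be the ray generated by $v_n=c_n/\|c_n\|$. For large $n$, the points $x+t(c_n-x)/\|c_n\|$ belong to $C$, and they give a lift of $x$ by $tv$. Thus (1) applies. □

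**Remark 2** The positive cones of $\ell^2$ and $L^2[0,1]$ satisfy the condition on $C$ in (2): take $c_n=ne_n$ and $c_n=n\mathbf 1_{[0,1/n]}$. A strongly pseudo-monotone operator with a solution $p$ is coercive, since $\langle Ax,x-p\rangle\ge\gamma\|x-p\|^2$. On these cones, therefore, every solvable, strongly pseudo-monotone, sequentially weakly continuous problem is a rescaled monotone problem.

### 3.2 Uniformly continuous operators

We now add the uniform continuity assumed in [4, 5], and ask when an operator can show both kinds of behaviour in Corollary 1. In this subsection $A:H\to H$ is pseudo-monotone and sequentially weakly continuous. The cone $\mathcal W$ consists of all weakly null sequences, and $x+u$ denotes the lift $\{x+u_n\}$. Put
$$E(x)=\sup_{w\in\mathcal W}\limsup_n\|A(x+w_n)-Ax\|=\sup_{w,v\in\mathcal W,\ |v|\le1}b(x+w,v).$$
To see that the two suprema agree, use the Cauchy–Schwarz inequality in one direction. In the other, pass to a subsequence and normalize $A(x+w_n)-Ax$.

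**Lemma 5** *Suppose that $x\to z$ and $0<E(z)<\infty$. Then there is a sequence $p_n\rightharpoonup x$ such that every weight vanishes at $p_n$ for all large $n$.*

*Proof* Put $\varepsilon=E(z)/10$. Choose $w_n\rightharpoonup0$ such that
$$0<\ell_n:=\|A(z+w_n)-Az\|\to\ell,\qquad E(z)^2-\ell^2<\varepsilon^2.$$
The unit vectors $v_n=(A(z+w_n)-Az)/\ell_n$ are weakly null, and $\langle A(z+w_n),v_n\rangle\to\ell>9\varepsilon$.

Let $K>0$ bound $\|w_n\|$, $|\langle A(z+w_n),z-x\rangle|$ and $|\langle A(z+w_n),z-x+w_n\rangle|$. Choose $T$ with $\varepsilon T\ge(1+\varepsilon)K$, and set
$$p_n=x+w_n+Tv_n,\qquad q_{nm}=z+w_n+w_m+2Tv_m.$$
Passing to a subsequence, we may assume that $\langle Ap_n,v_n\rangle\to c$.

For fixed $n$, the vectors $r_{nm}=Aq_{nm}-A(z+w_n)$ tend weakly to zero as $m\to\infty$. With $d_n=\limsup_m\|r_{nm}\|$, it follows that
$$\limsup_m\|Aq_{nm}-Az\|^2=\ell_n^2+d_n^2.$$
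Choose $m(n)\ge n$ at which this value is attained up to $1/n$. Since $q_{n,m(n)}\rightharpoonup z$, we get $\ell^2+\limsup d_n^2\le E(z)^2$. Thus $d_n\le\varepsilon$ for large $n$.

We have
$$q_{nm}-p_m=z-x+w_n+Tv_m,\qquad p_n-q_{nm}=x-z+Tv_n-w_m-2Tv_m.$$
Therefore, for large $n$,
$$\limsup_m\beta(p_m,q_{nm})\le K+\varepsilon T\le2\varepsilon T,$$
$$\liminf_m\alpha(q_{nm},p_n)\ge-K+9\varepsilon T-\varepsilon(K+2T)\ge6\varepsilon T.$$
Moreover, with $a=\alpha(x,z)>0$,
$$\lim_n\lim_m\alpha(p_m,q_{nm})=Tc+a,\qquad\lim_n\lim_m\beta(q_{nm},p_n)=Tc-a.$$
Pseudo-monotonicity and the lower bound for $\alpha(q_{nm},p_n)$ give $Tc-a\ge0$. So for every large $n$ and all sufficiently large $m$, the points $p_m\to q_{nm}\to p_n$ form a chain with gain at least $2$. Any weight $h$ therefore satisfies
$$\liminf_mh(p_m)\ge2h(p_n)\quad\text{for all large }n. \tag{13}$$

Since $Ax\ne0$, the point $x'=x-\delta Ax$ satisfies $x'\to x$ for small $\delta>0$. Then $\alpha(x',p_m)$ has a positive limit and $\beta(x',p_m)$ is bounded. By (4), $\{h(p_m)\}$ is bounded. Taking the lower limit over $n$ in (13) shows that its left side is zero, and the assertion follows. □

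**Theorem 2** *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, and vanish exactly at $0$. Consider the pseudo-monotone, sequentially weakly continuous operators $A:H\to H$ with $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y$.*

(1) *If $\int_0^1dr/\omega(r)=\infty$, then each of them is monotone, or is completely continuous at every point where it does not vanish.*

(2) *If $\int_0^1dr/\omega(r)<\infty$ and $H=\ell^2$, then one of them vanishes only at $0$, fails to be completely continuous at every point near $0$, and is not a positive function times a monotone operator.*

*Proof* Part (2) is proved in Example 3. For (1), note that $E(x)\le E(y)+\omega(\|x-y\|)$. There are thus two cases.

**Case 1.** $E\equiv\infty$. Fix $x,y\in H$ and $\varepsilon>0$. Choose $w,v\in\mathcal W$ with $|v|\le1$ and with $b_0=b(x+w,v)$ so large that $t=(\varepsilon-\alpha(x,y))/b_0$ satisfies $|t|\le1$. Then $\alpha(x+w,y+w+tv)=\varepsilon$, and Lemma 2 (1) gives
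$$0\le\beta(x,y)+t\,b(y+w+tv,v)\le\beta(x,y)-\alpha(x,y)+\varepsilon+|t|\,\omega(\|x-y\|+1).$$
Letting $b_0\to\infty$ and then $\varepsilon\to0$ shows that $A$ is monotone.

**Case 2.** $E$ is finite and continuous. We first check that $E$ is a weight. Suppose that $x\to y$ and $b_0=b(y+w,v)>0$ with $|v|\le1$. For every $t>\beta(x,y)/b_0$, Lemma 2 (1) gives $t\,b(x+w+tv,v)\ge\alpha(x,y)$. Hence $E(x)\beta(x,y)\ge b_0\alpha(x,y)$, and Lemma 1 applies.

Suppose now that $E(z)>0$ and $Az\ne0$. For small $\delta>0$, the point $x=z-\delta Az$ satisfies $x\to z$, so $E(x)>0$. Lemma 5 gives $u\in\mathcal W$ with $E(x+u_n)=0$ for all large $n$.

Fix a large $n$ and put $y=x+u_n+Ax$. Then $x+u_n\to y$ and $x\to y$. In particular $E(y)=0$. Replace $y$ by the first zero of $E$ on the segment from $x$ to $y$, and put $y_r=y+r(x-y)$ and $d=\|x-y\|$. Then
$$0<E(y_r)\le\omega(rd)\quad(0<r\le1),\qquad\mu:=\min_{0\le r\le1}\langle Ay_r,y-x\rangle>0.$$
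The last inequality follows from $x\to y$, pseudo-monotonicity and continuity.

Set $r_i=2^{-i}$, $t_0=1$ and
$$t_{i+1}=\max\Bigl\{0,\ t_i-\frac{\mu r_i}{4|u|\,\omega(r_id)}\Bigr\}.$$
By (6),
$$\alpha(y_{r_i}+t_iu,\ y_{r_{i+1}}+t_{i+1}u)\ge\frac{\mu r_i}2-(t_i-t_{i+1})|u|E(y_{r_i})\ge\frac{\mu r_i}4>0.$$
Divergence of the integral implies $\sum_ir_i/\omega(r_id)=\infty$, so $t_k=0$ for some $k$. Thus $P(x+u,y_{r_k})>0$. Since $E$ is a weight and $E(y_{r_k})>0$, we get $E(x+u_n)>0$ for most $n$, a contradiction. Hence $E$ vanishes wherever $A$ does not. □

## 4 Examples

The first example applies Theorem 1 to operators that need not be weakly continuous. The other two show the limits of the conclusions.

**Example 1** Let $D\subset\mathbb R^d$ be nonempty, bounded and open, let $1<q<\infty$, and let $X=W_0^{1,q}(D)$. Let $C$ be $X$ or a nonempty obstacle set $\{x\in X:x\ge g\text{ a.e.}\}$. Define
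$$\langle Ax,y\rangle=\int_Da\bigl(s,(Kx)(s),\nabla x(s)\bigr)\cdot\nabla y(s)\,ds+\langle Bx,y\rangle.$$
Here $a$ is a Carathéodory function with $|a(s,\mu,\zeta)|\le c(1+|\mu|+|\zeta|)^{q-1}$. The maps $K:X\to L^q(D;\mathbb R^m)$ and $B:X\to X^*$ send weakly convergent sequences to norm convergent ones. They may be nonlinear and nonlocal.

The operator $A$ is bounded on bounded sets. Choose $v_n\ge0$ of norm one whose supports shrink to a point. Then $v_n\rightharpoonup0$, and $x+tv_n\in C$ for $x\in C$ and $t\ge0$. The functions $a(\cdot,K(x+tv_n),\nabla x+t\nabla v_n)$ are bounded in $L^{q'}$ and converge in measure to $a(\cdot,Kx,\nabla x)$. They therefore converge weakly, so (A2) holds for the ray generated by $v$.

By Corollary 2, every coercive pseudo-monotone operator of this form is a positive function times a monotone operator on $C$.

**Example 2** Let $H=\mathbb R\times\ell^2$. The operator $(s,w)\mapsto(2+\sin s)(s,w)$ is strongly pseudo-monotone and sequentially weakly continuous, but it is not monotone. So the factor $h$ cannot be omitted from Corollaries 1 and 2.

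Next consider
$$A(s,w)=\bigl(s,\ \max\{1-s^2,0\}\,w\bigr).$$
On the slab $|s|<1$, this is $1-s^2$ times the monotone operator $(s/(1-s^2),w)$. If $|s|\ge\max\{1,|s'|\}$, then $\alpha((s,w),(s',w'))=s(s'-s)\le0$, strictly when $|s|>|s'|$. Hence $A$ is pseudo-monotone. It is sequentially weakly continuous and Lipschitz on bounded sets, and it is completely continuous exactly outside the slab. Both regions in Corollary 1 can therefore have interior points.

**Example 3** We prove Theorem 2 (2). Since $A$ may be multiplied by a positive constant, it suffices to assume $\omega(1)=1$ and obtain the modulus $3\omega$.

*Construction.* Put $\rho(s)=s/\omega(s)$ for $0<s\le1$ and $\rho(s)=1$ for $s\ge1$. This function is nondecreasing. Define $\psi(0)=0$ and
$$\frac1{\psi(r)}=\frac1{2\sqrt r}\int_r^\infty s^{-3/2}\rho(s)\,ds=\frac1{2r}\int_1^\infty s^{-3/2}\rho(rs)\,ds,\qquad r>0.$$
These formulas show that $\psi$ is $C^1$ on $(0,\infty)$, that $\psi(r)/\sqrt r$ is increasing, and that $\psi(r)/r$ is nonincreasing. Also $\psi(r)=r$ for $r\ge1$, and $\psi(r)\le\min\{\omega(r),\sqrt r\}$ for $r\le1$. By Fubini's theorem,
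$$\int_0^1\frac{dr}{\psi(r)}=2+\int_0^1\frac{dr}{\omega(r)}<\infty.$$
We can therefore define an even, strictly convex $C^1$ function $\Phi$ by $\int_0^{\Phi(t)}dr/\psi(r)=|t|$. It satisfies $|\Phi'|=\psi(\Phi)$.

For $0\le r\le1$, let $\phi(r,t)=\min\{1,r/\Phi(t)\}\Phi'(t)$, with $\phi(r,0)=0$. For $x\in\ell^2$, set
$$\sigma_k(x)=\min\Bigl\{1,\sum_{j\le k}\Phi(x_j)\Bigr\},\qquad(Ax)_k=\phi\bigl(1-\sigma_{k-1}(x),x_k\bigr).$$
Thus $A$ is the gradient of $\sum_j\Phi(x_j)$, cut off where the partial sums reach $1$.

*Continuity.* Since $\psi(r)/r$ is nonincreasing,
$$|(Ax)_k|\le\psi\bigl(\sigma_k(x)-\sigma_{k-1}(x)\bigr),\qquad|\phi(r,t)-\phi(r',t)|\le\psi(|r-r'|).$$
The function $\psi^2$ is superadditive, so
$$\sum_{j>k}(Ax)_j^2\le\psi(1-\sigma_k(x))^2. \tag{14}$$
In particular $\|Ax\|\le1$.

Next, $\phi(r,\cdot)$ is $1$-Lipschitz. Indeed, $0\le\psi'(s)\le\psi(s)/s$. So the derivative of $\phi(r,\cdot)$ is bounded in absolute value by $\psi(\Phi)^2/\Phi\le1$ where $0<\Phi<r$, and by $r\psi(\Phi)^2/\Phi^2\le1$ where $\Phi>r$. Also $\sqrt{\min\{1,\Phi\}}$ is $\frac12$-Lipschitz. Hence $\sqrt{\sigma_k}$ is $\frac12$-Lipschitz on $\ell^2$, and $\sigma_k$ is $1$-Lipschitz.

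Let $\delta=\|x-y\|\le1$. Let $k$ be the first index at which $\sigma_k(x)$ or $\sigma_k(y)$ equals $1$, say $\sigma_k(x)=1$. For $j<k$, the coordinates of $Ax$ and $Ay$ are $\phi(1,x_j)$ and $\phi(1,y_j)$. The first $k$ coordinates of $Ax-Ay$ thus have norm at most $\delta+\psi(\delta)$. By (14), the remaining ones have norm at most $\psi(\delta)$. If there is no such $k$, then $\|Ax-Ay\|\le\delta$. In either case $\|Ax-Ay\|\le3\omega(\delta)$. For $\delta>1$ this bound follows from $\|Ax\|,\|Ay\|\le1$.

The operator $A$ is bounded, and each of its coordinates is a continuous function of finitely many variables. So $A$ is sequentially weakly continuous.

*Pseudo-monotonicity.* Let $k(x)\le\infty$ be the first index with $\sigma_k(x)=1$. Put $\lambda_j(x)=1$ for $j<k(x)$ and $\lambda_j(x)=0$ for $j>k(x)$. For $j=k(x)$, put $\lambda_j(x)=(1-\sigma_{j-1}(x))/\Phi(x_j)\in(0,1]$. Any two of the sequences $\lambda(x)$ are comparable coordinatewise.

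The finite convex function $f_x(z)=\sum_j\lambda_j(x)\Phi(z_j)$ satisfies
$$f_x(z)\ge f_x(x)+\langle Ax,z-x\rangle.$$
Equality forces $z_j=x_j$ for all $j\le k(x)$, and hence $\lambda(z)=\lambda(x)$. Moreover $f_x(x)\le1$, with equality if $k(x)<\infty$.

Suppose that $\alpha(x,y)\ge0>\beta(x,y)$. Then $f_x(y)\ge f_x(x)$ and $f_y(x)>f_y(y)$. It follows that $\lambda(x)\ne\lambda(y)$, so both inequalities are strict. By symmetry we may assume that $\lambda(y)\le\lambda(x)$. Then $k(y)<\infty$, and
$$1=f_y(y)<f_y(x)\le f_x(x)\le1,$$
which is impossible.

*The remaining properties.* The first nonzero coordinate of $x$ gives a nonzero coordinate of $Ax$, so $A$ vanishes only at $0$. If $\sum_j\Phi(z_j)<1$, then the $n$-th coordinate of $A(z+e_n)$ has a positive limit. Hence $0<E(z)\le2$ for all $z$ near $0$. Take such a $z\ne0$ and a point $x\to z$. By Lemma 5, every weight has a zero. By Lemma 1, $A$ is not a positive function times a monotone operator on $\ell^2$. □

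## 5 Conclusions

On a Hilbert space, a pseudo-monotone, sequentially weakly continuous operator is a rescaled monotone operator wherever it is not completely continuous. For coercive pseudo-monotone operators that are bounded on bounded sets, weak continuity along one ray of feasible displacements bounded away from zero already gives the factorization everywhere. In these settings the form (2) of the usual examples is unavoidable. Example 3 shows that the points of complete continuity cannot in general be included, even under the hypotheses of [5].

The weight is defined by a supremum over chains. We do not claim that it is continuous or that it can be computed from evaluations of $A$. Whether a projection method can estimate it, and so use the faster schemes available for monotone problems, is left open.
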